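# The Cost of Over-the-Air Aggregation under Coherence Disparity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation lets a server add the updates of any number of devices in one channel use, provided that the devices know their channels. We determine what remains of this gain when the channels must be learned in frequency-division duplexing. Static devices coexist with dynamic devices whose coherence times $T_k$ and block boundaries are arbitrary. We prove that the high-SNR number of uplink slots per aggregated symbol lies between $1+\Lambda$ and $1+4\Lambda$, where $\Lambda=\sum_k 1/(T_k-1)$. The lower bound holds for every code, every number of server antennas, and unlimited feedback. Both constants are best possible, and we find the exact cost at both extremes. If the dynamic devices share one coherence grid, training followed by channel inversion is optimal and additional antennas are useless. If their blocks are evenly staggered, a server with one antenna per device attains exactly $1+\Lambda$, for any mixture of coherence times.

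## I. Introduction

In each round of federated learning (FL), a parameter server (PS) broadcasts a model and collects the sum of the local updates. Over-the-air (OTA) aggregation lets the wireless channel form this sum, so that the uplink cost does not grow with the number of devices [3], [4]. For the signals to add correctly, each device must compensate for its channel, and a mobile device needs new channel state information (CSI) in every coherence block.

Devices with different mobility have different coherence times. Karbalayghareh, Love, and Brinton [1] studied this *coherence disparity* in an FL system with static and dynamic devices under frequency-division duplexing (FDD). Their downlink pilot rate is set by the fastest device, and product superposition reuses the pilot slots for static devices. They assumed an ideal uplink.

The uplink is harder, because one device's pilot does not train another device's link. Conventional training therefore grows with the population. One might hope to avoid this growth through superimposed pilots, blind estimation, a large array, or nonlinear coding with feedback. We show that none of these can avoid it when the sum is required at high precision.

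### A. Related Works

Product superposition is due to Li and Nosratinia [5]. Fadel and Nosratinia [6] studied unequal and staggered coherence blocks in broadcast and multiple-access channels, where individual messages are decoded. The sequel [2] to [1] adds an OTA uplink design and a convergence guarantee.

Computation over multiple-access channels was formalized in [3], and recent work finds OTA degrees of freedom when CSI is supplied [7]. Training overhead is a recognized obstacle [8], and Dahl, Chen, and Larsson [9] count it for specific protocols. Blind and noncoherent methods [9]–[11] reduce it at the price of an estimation error. To our knowledge, the literature contains no converse that charges OTA aggregation for channel learning and covers arbitrary codes with feedback.

The closest converses concern message transmission. Zheng and Tse [12] found the noncoherent MIMO pre-log $g(1-g/T)$, which training attains [13]. Duality bounds [14] were developed for large MIMO channels in [15] and for a two-user multiple-access channel in [16]. These results limit the total information received. That is not enough here, since one received symbol can contain the contributions of arbitrarily many devices.

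### B. Contributions

Let $\kappa$ be the minimum number of uplink slots per aggregated symbol at high signal-to-noise ratio (SNR).

- **Arbitrary coherence patterns.** We prove $1+\Lambda\le\kappa\le1+4\Lambda$ for any number of PS antennas. For small $\Lambda$, we obtain $\kappa=1+\Lambda+O(\Lambda^2)$.
- **A common grid.** For $K_D$ dynamic devices with aligned blocks of length $T$, we prove $\kappa=K_DT/(g(T-g))$, where $g=\min\{K_D,\lfloor T/2\rfloor\}$.
- **Staggered blocks.** We give a scheme that overlaps each pilot with other devices' data and attains $\kappa=1+\Lambda$ without feedback. Staggering can thus lower the optimal cost by a factor approaching four.
- **A converse method.** We bound the information about each device by a mixture of causal Gaussian laws whose covariances dominate the true one. The resulting pre-log does not depend on the number of antennas.

## II. System Model

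There are $K=K_S+K_D$ single-antenna devices, of which $K_S\ge1$ are static and $K_D\ge1$ are dynamic. The set of dynamic devices is $\mathcal K_D$. Device $k$ holds a quantized update $W_k$. The updates are independent and uniform on a finite abelian group $\mathbb G$, and the PS wants $S=\sum_kW_k$. Exact integer sums determine modular sums, so our lower bounds also apply to integer aggregation. We write $W=(W_1,\dots,W_K)$ and $W_{-k}$ for all updates except $W_k$. Logarithms are in base two.

### A. Channel Model

The PS has $M$ antennas and receives

$$
\mathbf y_t=\sum_{k=1}^K\mathbf h_{k,t}\,x_{k,t}+\mathbf z_t,\qquad t=1,\dots,n, \tag{1}
$$

where the $\mathbf z_t$ are i.i.d. $\mathcal{CN}(0,\mathbf I_M)$. A static device has a fixed nonzero channel $\mathbf h_k$ known to everyone. The channel of dynamic device $k$ is constant on consecutive blocks of $T_k\ge2$ slots, with an arbitrary offset. These channels are i.i.d. $\mathcal{CN}(0,\mathbf I_M)$ across blocks and devices. Updates, channels, and noise are independent. The block boundaries are known, but no node is given the dynamic channels.

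The input $x_{k,t}$ is any function of $W_k$ and $\mathbf y_1,\dots,\mathbf y_{t-1}$, subject to $\sum_t\mathbb E|x_{k,t}|^2\le n\rho$. The PS estimates $S$ from $Y=(\mathbf y_1,\dots,\mathbf y_n)$.

**Remark 1.** In FDD without reciprocity, devices learn about the uplink only through the PS. Giving them all past outputs therefore covers every feedback protocol. Independent randomness, such as downlink noise, can be conditioned on throughout the proofs. Reciprocity-based time-division systems are outside the model.

### B. Aggregation Cost and Baseline Scheme

The rate of a code is $R=n^{-1}\log|\mathbb G|$. Let $C(\rho)$ be the supremum of rates attainable with vanishing error probability as $n\to\infty$. Define the *aggregation cost* and the *mobility load* by

$$
\kappa=\limsup_{\rho\to\infty}\frac{\log\rho}{C(\rho)},\qquad
\Lambda=\sum_{k\in\mathcal K_D}\frac1{T_k-1}. \tag{2}
$$

Our lower bounds also hold for the lower limit. A *symbol* means $(1+o(1))\log\rho$ bits.

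With free CSI, channel inversion has cost one. Without it, a baseline gives one slot to the static devices together and serves the dynamic devices separately, with one pilot per block. Its cost is $1+\sum_kT_k/(T_k-1)=1+K_D+\Lambda$.

## III. Coherence-Aware Scheduling and Uplink Protocols

This section describes three protocols and counts their slots. Appendix A treats noise, power, and decoding. Fix a unit receive vector $\mathbf v$ with $\mathbf v^H\mathbf h_k\ne0$ for every static device.

### A. Grouped Training and Channel Inversion

Consider a group $\mathcal G\subseteq\mathcal K_D$ with pilot load $\lambda=\sum_{k\in\mathcal G}1/T_k<1$. If some member has not sent a pilot in its current block, one such member sends a pilot alone and learns $\mathbf v^H\mathbf h_{k,t}$ from the feedback. Otherwise, all members invert their channels and send data together. Over a long run, at most a fraction $\lambda$ of the slots are pilots. A group sum thus costs at most $1/(1-\lambda)$, and static devices can join at no cost.

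To form groups, sort the dynamic devices by increasing $T_k$. While the remaining load exceeds $1/2$, find the first device at which the running load exceeds $1/2$, and let $T_*$ be its coherence time. Close the group just before or just after this device, whichever leaves $\lambda$ nearer to $1/2$.

The group is nonempty, $|\lambda-\tfrac12|\le1/(2T_*)$, and every member has $T_k\le T_*$. Hence $4\lambda(1-\lambda)\ge1-T_*^{-2}\ge1-1/T_k$ for every member, and

$$
\frac1{1-\lambda}=\sum_{k\in\mathcal G}\frac{4/T_k}{4\lambda(1-\lambda)}\le\sum_{k\in\mathcal G}\frac4{T_k-1}.
$$

The remaining devices and the static devices form a last group. It has $\lambda\le1/2$ and costs at most $1/(1-\lambda)\le1+2\lambda$. Adding the costs gives

$$
\kappa\le1+4\Lambda. \tag{3}
$$

If $\Lambda<1$, a single group also gives $\kappa\le1/(1-\Lambda)$.

### B. Overlapping Groups on a Common Grid

Suppose that all dynamic blocks are aligned and have length $T$, and let $g=\min\{K_D,\lfloor T/2\rfloor\}$. We avoid a rounding loss by a linear precoding of the kind used in gradient coding [17].

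Form the $K_D$ groups of $g$ cyclically consecutive dynamic devices. Each dynamic device lies in a set $J_k$ of exactly $g$ groups. Assign each static device any set $J_k$ of $g$ groups. Let $\mathbf C$ be a $g\times K_D$ Vandermonde matrix over a large prime field, so that every column submatrix $\mathbf C_{J_k}$ is invertible.

Device $k$ takes a vector $\mathbf w_k$ of $g$ symbols and contributes the entries of $\mathbf C_{J_k}^{-1}\mathbf w_k$ to its groups. Multiplying the vector of group sums by $\mathbf C$ gives $\sum_k\mathbf w_k$. Each group sum costs $T/(T-g)$, so

$$
\kappa\le\frac{K_DT}{g(T-g)}. \tag{4}
$$

### C. Pilot Reuse across Staggered Blocks

Let $K_T$ be the number of dynamic devices with coherence time $T$. Call the pattern *$\delta$-staggered* if, whenever $K_T>0$, each of the $T$ possible offsets is used by at least one and at most $(1+\delta)K_T/T$ of these devices. Assume this property and $M\ge K$.

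Serve one value of $T$ at a time, in windows of $K_D+T-1$ slots. For $i=1,\dots,K_D$, activate one block that starts in slot $i$ of the window. Its owner sends one pilot followed by $T-1$ data symbols. The static devices send $T-1$ symbols each in the last $T-1$ slots, using channel inversion along $\mathbf v$.

The pilots collide with other devices' data. However, the dynamic signals form a banded matrix whose rows start and end in distinct slots, in the same order. Such a matrix is determined by its row space up to row scaling, as for minimal-span generator matrices [18]. The pilots fix the scaling. Appendix A shows that each window delivers $K_D(T-1)$ dynamic symbols and $T-1$ static sums.

Run many windows consecutively, and repeat the run once for each starting slot modulo $T$. All offsets then carry equally many symbols, and devices with the same offset take turns. Delivering $m$ symbols from each device in the class takes

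$$
(1+\delta)\,m\left(\frac{K_T}{T-1}+\frac{K_T}{K_D}\right)+O(1)
$$

slots, which also deliver at least $mK_T/K_D$ static sums. Summing over $T$ gives

$$
\kappa\le(1+\delta)(1+\Lambda). \tag{5}
$$

## IV. Cost Analysis

### A. Preliminaries

The sum $S$ and the other updates determine $W_k$. By Fano's inequality, every reliable sequence of codes satisfies

$$
I_k\triangleq I(W_k;Y\mid W_{-k})\ge nR-o(n)\qquad\text{for every }k. \tag{6}
$$

With free CSI, all the $I_k$ can be close to $n\log\rho$ at once. We show that, when the channels must be learned, they compete for a common budget.

### B. Main Results

**Theorem 1.** *For all coherence times, all offsets, and all $M\ge1$,*

$$
1+\Lambda\le\kappa\le1+4\Lambda.
$$

*If $\Lambda<1$, then also $\kappa\le1/(1-\Lambda)$.*

*Proof:* See Section III-A and Appendix C.

**Theorem 2.** *Suppose that all dynamic blocks are aligned and have length $T$. Then, for all $M\ge1$,*

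$$
\kappa=\frac{K_DT}{g(T-g)},\qquad g=\min\{K_D,\lfloor T/2\rfloor\}.
$$

*Proof:* See Section III-B and Appendix D.

**Theorem 3.** *If the pattern is $\delta$-staggered and $M\ge K$, then $1+\Lambda\le\kappa\le(1+\delta)(1+\Lambda)$. In particular, $\kappa=1+\Lambda$ when $\delta=0$, and feedback is not needed to attain it.*

*Proof:* Combine (5) with Theorem 1.

For even $T$ and $K_D\ge T/2$, Theorem 2 gives $\kappa=4K_D/T$. Thus $(\kappa-1)/\Lambda\to4$ as $T$ and $K_D/T$ grow. Together with Theorem 3, this shows that neither coefficient of $\Lambda$ in Theorem 1 can be improved. Nearly even staggering is also typical: for a fixed set of coherence times and independent uniform offsets, $\delta\to0$ in probability as the classes grow.

The two link directions behave differently. In the downlink, one pilot every $\min_kT_k$ slots falls in every block of every device, so the overhead of a common message is the *maximum* of the terms $1/(T_k-1)$. In the uplink, the overhead is at least their *sum*. No uplink counterpart of product superposition can remove it.

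Theorem 1 also gives a guarantee for scheduling the longest coherence times first, the rule adopted in [2] on downlink grounds. Suppose that some scheme serves $j$ dynamic devices at cost $\beta$. The $j$ slowest available devices then have mobility load at most $\beta-1$, so the $\lfloor j/4\rfloor$ slowest have load at most $(\beta-1)/4$. By (3), a single-antenna PS serves these within the same budget.

**Remark 2.** Disparity helps even when $M=1$. Take $J$ aligned classes, with $T_1$ divisible by $J+1$ and $T_{i+1}$ divisible by $(J+1)T_i$. Let class $i$ consist of $q$ groups of $T_i/(J+1)$ devices, and activate one group from each class. The slowest group trains in the first $1/(J+1)$ of its block while all faster groups are silent. Apply the same rule recursively in the remaining slots. A fraction $(J/(J+1))^J$ of the slots carries data, so

$$
\kappa\le q(1+1/J)^J\le(1+1/J)^{J+1}\Lambda.
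$$

The coefficient decreases from $4$ to $e$ as $J$ grows. We do not prove that it is optimal.

## V. Numerical Examples

The table evaluates the formulas for $T=100$. The last two columns are exact optima over all codes.

| $K_D$ | Baseline | Lower bound $1+\Lambda$ | Common grid, any $M$ | Evenly staggered, $M\ge K$ |
|---|---|---|---|---|
| 10 | 11.1 | 1.101 | 1.111 | not applicable |
| 100 | 102.0 | 2.010 | 4 | 2.010 |
| 1000 | 1011.1 | 11.101 | 40 | 11.101 |

For a mixed population, take 100 devices with $T=20$ and 1000 devices with $T=500$. Then $\Lambda\approx7.27$, and the cost lies between about $8.27$ and $30.07$ for any offsets. Even staggering with $M\ge K$ attains the lower value. The fast devices are 9% of the dynamic population but contribute 72% of $\Lambda$.

## VI. Conclusion

The mobility load determines the high-SNR cost of FDD aggregation within a factor of four, whatever the code, feedback, or array size. Aligned and evenly staggered blocks give the two extremes, and the cost is known exactly in both cases, with $M\ge K$ in the second.

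The exact cost for intermediate patterns, and for staggered patterns with few antennas, remains open. The protocols of Sections III-A and III-B assume that each pilot observation is fed back before the next slot. The results concern high-precision sums and do not exclude cheaper coarse estimates of an average.

## Appendix A: Achievability at High SNR

Fix a schedule of $n_0$ slots that carries $m_0$ sums, and call it an *episode*. Pad it so that $n_0$ is divisible by every $T_k$ and the last $\max_kT_k$ slots are idle. The padding is negligible for long schedules. Successive episodes then use independent, identically distributed channels and noise.

Fix $\epsilon>0$. A symbol is a pair $(a,b)\in\mathbb F_p^2$, represented in $\{0,\dots,p-1\}^2$, where $p$ is a prime in $[c\sqrt\rho,2c\sqrt\rho]$. We choose a large constant $A$, then a large constant $D$, and finally a small constant $c$, all independent of $\rho$.

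Let $\mathcal E$ be the event that, throughout the episode:

- all noise vectors and dynamic channels in use have norm at most $A$;
- $|\mathbf v^H\mathbf h_{k,t}|\ge2/A$ for all channels in use;
- the square Gaussian matrices $\mathbf H$ defined below satisfy $\|\mathbf H\|,\|\mathbf H^{-1}\|\le A$.

Choose $A$ so that $\Pr(\mathcal E)\ge1-\epsilon$. This event does not depend on the updates.

### A. Channel Inversion

A pilot $\sqrt\rho$ gives the estimate $\hat h_k=\mathbf v^H\mathbf h_{k,t}+\mathbf v^H\mathbf z_t/\sqrt\rho$. Static devices use their exact gains. Map a symbol to $d_k=D(a+\mathrm ib)$, and take $c$ small enough that $|d_k|\le\sqrt\rho/A$. The device sends $d_k/\hat h_k$ if $|\hat h_k|\ge1/A$ and is silent otherwise. Its power is at most $\rho$.

On $\mathcal E$ and for large $\rho$, no scheduled device is silent. Each contributes $d_k$ with an error of at most $(A/\sqrt\rho)|d_k|/|\hat h_k|\le A$. Thus $\mathbf v^H\mathbf y_t$ is within $(K+1)A$ of the sum of the scheduled $d_k$. Rounding recovers that sum when $D>2(K+1)A$.

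### B. Staggered Windows

Write the active dynamic blocks as the rows of $\sqrt\rho\,\mathbf X$, where $\mathbf X$ is $K_D\times(K_D+T-1)$. Row $i$ is supported on columns $i,\dots,i+T-1$. Its first entry is $1$, and its data entries are $(1+\mathrm i)/4+(a+\mathrm ib)/(4p)$.

Since $M\ge K_D+K_S$, the PS can project onto a $K_D$-dimensional subspace orthogonal to all static channels. It obtains $\sqrt\rho\,\mathbf H\mathbf X$ plus noise, where $\mathbf H$ is $K_D\times K_D$ with i.i.d. Gaussian entries. It chooses the best-fitting pair $(\mathbf H',\mathbf X')$ with $\mathbf X'$ a valid signal matrix and $\|\mathbf H'\|,\|\mathbf H'^{-1}\|\le A$. On $\mathcal E$ the true pair is a candidate, so

$$
\mathbf X'=\mathbf B\mathbf X+O(\rho^{-1/2}),\qquad\mathbf B=\mathbf H'^{-1}\mathbf H.
$$

All implied constants here are independent of $c$ and $D$.

The first $K_D$ columns of $\mathbf X$ and of $\mathbf X'$ form unit upper triangular matrices with bounded inverses. Hence $\mathbf B$ is unit upper triangular up to $O(\rho^{-1/2})$. The last $K_D$ columns form bounded lower triangular matrices whose diagonal entries have modulus at least $1/4$. Hence $\mathbf B$ is also lower triangular up to $O(\rho^{-1/2})$.

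It follows that $\mathbf B=\mathbf I+O(\rho^{-1/2})$ and $\mathbf X'=\mathbf X+O(\rho^{-1/2})$. The constellation spacing is $1/(4p)$, so $\mathbf X'=\mathbf X$ for small $c$.

The static devices are silent in the first $K_D$ slots. From these slots and $\mathbf X$, the PS finds the dynamic gains along $\mathbf v$ to within $O(\rho^{-1/2})$. It subtracts the dynamic signals from the last $T-1$ slots with error $O(1)$. For large $D$, rounding recovers the static sums.

### C. Outer Code

All devices use the same linear code over $\mathbb F_p$, as in [3], so the sum of their codewords encodes the sum of their updates. By the Gilbert–Varshamov bound, there are long linear codes with relative distance $5\epsilon$ and rate at least $1-5\epsilon-1/\log p-o(1)$.

With probability tending to one, at most a fraction $2\epsilon$ of the episodes fail, and the code corrects them. Therefore

$$
C(\rho)\ge\frac{2m_0}{n_0}\big((1-5\epsilon)\log p-1\big).
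$$

Letting $\rho\to\infty$ and then $\epsilon\to0$ gives $\kappa\le n_0/m_0$. Long schedules yield (3)–(5). ∎

## Appendix B: Two Lemmas for the Converses

From now on, implied constants depend only on $K$, $M$, the coherence times, and the static channels.

For each coherence block $b$ of each dynamic device, let $\mathbf x_b\in\mathbb C^n$ contain that device's inputs on the block and zeros elsewhere. Set

$$
\mathbf N=\mathbf I_n+\sum_b\mathbf x_b\mathbf x_b^H.
$$

Because of feedback, $\mathbf N$ is a function of both $w$ and $y$. Let $\tilde{\mathbf y}_m\in\mathbb C^n$ be the output at antenna $m$ minus the static contributions.

Given $w$, the joint density of channels and outputs is the channel density times the noise densities in (1). With $y$ held fixed, all inputs are fixed, and integrating over the channels gives

$$
p(y\mid w)=\prod_{m=1}^M\phi_{\mathbf N}(\tilde{\mathbf y}_m),\qquad
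\phi_{\mathbf N}(\mathbf u)=\frac{\exp(-\mathbf u^H\mathbf N^{-1}\mathbf u)}{\pi^n\det\mathbf N}. \tag{7}
$$

Call a positive definite matrix function of $y$ *causal* if its leading $t\times t$ submatrix depends on $y$ only through $\mathbf y_1,\dots,\mathbf y_{t-1}$. The matrix $\mathbf N$ is causal. Substituting any causal matrix into (7) gives a probability density in $y$. Indeed, the expression factors over $t$ into Gaussian densities whose means and variances depend only on the past.

We use the duality bound [14]: for every conditional density $q$,

$$
I_k\le\mathbb E\log\frac{p(Y\mid W)}{q(Y\mid W_{-k})}. \tag{8}
$$

The first lemma combines it with the standard device of bounding a mixture by the prior mass of its good components (see, e.g., [19]).

**Lemma 1.** *Let $k$ be dynamic. Let $\theta$ have a fixed prior $\nu$, and let each $\hat{\mathbf N}_\theta$ be a causal function of $(w_{-k},y)$. For a constant $\Delta$, define*

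$$
\Theta(w,y)=\{\theta:\ \hat{\mathbf N}_\theta\succeq\mathbf N,\ \det\hat{\mathbf N}_\theta\le2^\Delta\det\mathbf N\}.
$$

*Then $I_k\le M\Delta+\mathbb E\log\big(1/\nu(\Theta(W,Y))\big)$.*

*Proof:* Take $q=\int\prod_m\phi_{\hat{\mathbf N}_\theta}(\tilde{\mathbf y}_m)\,d\nu(\theta)$, which does not depend on $w_k$. For $\theta\in\Theta$ we have $\hat{\mathbf N}_\theta^{-1}\preceq\mathbf N^{-1}$, so $\phi_{\hat{\mathbf N}_\theta}\ge2^{-\Delta}\phi_{\mathbf N}$ pointwise. Thus $q\ge\nu(\Theta)2^{-M\Delta}p$, and (8) applies. ∎

The set $\Theta$ may depend on the whole transmission. Only the individual matrices $\hat{\mathbf N}_\theta$ must be causal.

Let $\omega_T=\pi^T/T!$ be the volume of the unit ball of $\mathbb C^T$.

**Lemma 2.** *Let $\mathbf u\in\mathbb C^T$ and $s\ge1+\|\mathbf u\|^2$. Write $\mathbf u=\|\mathbf u\|\mathbf u_0$ with $\|\mathbf u_0\|=1$, and define*

$$
\Gamma(\mathbf u,s)=\{\alpha\mathbf u_0+\mathbf d:\ s\le|\alpha|^2\le2s,\ \mathbf d\perp\mathbf u_0,\ \|\mathbf d\|\le1\}.
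$$

*This set has volume $T\omega_Ts$. Every $\boldsymbol\xi\in\Gamma(\mathbf u,s)$ satisfies*

$$
\|\boldsymbol\xi\|^2\le3s,\qquad
3\mathbf I+2\boldsymbol\xi\boldsymbol\xi^H\succeq\mathbf I+\mathbf u\mathbf u^H,\qquad
\det(3\mathbf I+2\boldsymbol\xi\boldsymbol\xi^H)\le3^{T+1}s.
$$

*Proof:* The volume is $\pi s\,\omega_{T-1}=T\omega_Ts$, and $\|\boldsymbol\xi\|^2\le2s+1\le3s$. Since $|\alpha|\ge\|\mathbf u\|$,

$$
\mathbf u\mathbf u^H\preceq(\boldsymbol\xi-\mathbf d)(\boldsymbol\xi-\mathbf d)^H\preceq2\boldsymbol\xi\boldsymbol\xi^H+2\mathbf I.
$$

The determinant equals $3^{T-1}(3+2\|\boldsymbol\xi\|^2)\le3^{T+1}s$. ∎

Both converses use the distribution $\nu_0(j)=1/((j+1)(j+2))$ on the integers $j\ge0$.

## Appendix C: Proof of Theorem 1

It remains to prove the lower bound. Put $V=\mathbb E\log\det\mathbf N$. We show that a static device needs $V$ to be small, while the dynamic devices need it to be large.

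### A. A Static Device

Let device $1$ be static. Rotate the antennas so that $\mathbf h_1$ lies along the first coordinate. This preserves the laws of the noise and the dynamic channels. Then $\mathbf N$ and $\tilde{\mathbf y}_2,\dots,\tilde{\mathbf y}_M$ are functions of $(w_{-1},y)$. Let $y_{t,1}$ be the first entry of $\mathbf y_t$, and take

$$
q=\prod_{t=1}^n\frac{\exp(-|y_{t,1}|/\sqrt\rho)}{2\pi\rho}\ \prod_{m=2}^M\phi_{\mathbf N}(\tilde{\mathbf y}_m).
$$

This is a density by causality. The Cauchy–Schwarz inequality gives $\sum_t\mathbb E|y_{t,1}|=O(n\sqrt\rho)$, even when inputs and channels are dependent. Since $\phi_{\mathbf N}(\tilde{\mathbf y}_1)\le1/(\pi^n\det\mathbf N)$, (8) yields

$$
I_1\le n\log\rho-V+O(n). \tag{9}
$$

In particular, $V\le n\log\rho+O(n)$.

### B. A Dynamic Device

Number the blocks of all dynamic devices as $b=1,\dots,B$ in order of their *last* slot, breaking ties arbitrarily. Blocks are truncated to $\{1,\dots,n\}$, and $\ell_b$ is the length of block $b$. Define $\mathbf N_0=\mathbf I$, $\mathbf N_b=\mathbf N_{b-1}+\mathbf x_b\mathbf x_b^H$, and

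$$
a_b=\log\frac{\det\mathbf N_b}{\det\mathbf N_{b-1}}=\log\big(1+\mathbf x_b^H\mathbf N_{b-1}^{-1}\mathbf x_b\big).
$$

Then $\sum_b\mathbb Ea_b=V$. Fix a dynamic device $k$, and let $\mathcal B_k$ be its set of blocks.

*The prior.* Independently for each $b\in\mathcal B_k$, draw $j_b$ from $\nu_0$. Then draw $\boldsymbol\xi_b$ uniformly from the vectors supported on block $b$ with $\|\boldsymbol\xi_b\|^2\le3\cdot2^{j_b}$. Let $\theta$ collect these variables.

*The reference matrix.* Start from $\hat{\mathbf N}_0=\mathbf I$. Let $\mathbf L_b$ be the lower triangular Cholesky factor of $\hat{\mathbf N}_{b-1}$, and let $\boldsymbol\Pi_b$ be the coordinate projection onto block $b$. Set

$$
\hat{\mathbf N}_b=
\begin{cases}
\hat{\mathbf N}_{b-1}+\mathbf x_b\mathbf x_b^H,&b\notin\mathcal B_k,\\[2pt]
\mathbf L_b\big(\mathbf I+2\boldsymbol\Pi_b+2\boldsymbol\xi_b\boldsymbol\xi_b^H\big)\mathbf L_b^H,&b\in\mathcal B_k,
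\end{cases}
$$

and $\hat{\mathbf N}_\theta=\hat{\mathbf N}_B$. The inputs of device $k$ are not used. Both updates preserve causality, because a leading submatrix of a Cholesky factor is the Cholesky factor of the corresponding leading submatrix.

*The support property.* By induction and the ordering of the blocks, $\hat{\mathbf N}_{b-1}$ agrees with $\mathbf I$ in every row and column after the last slot of block $b$. The same holds for $\mathbf L_b$. Consequently,

$$
\mathbf u_b=\mathbf L_b^{-1}\mathbf x_b
$$

vanishes after block $b$. It vanishes before the block because $\mathbf L_b^{-1}$ is lower triangular. We may therefore regard $\mathbf u_b$ as a vector in $\mathbb C^{\ell_b}$.

*Good parameters.* Fix $(w,y)$. For $b\in\mathcal B_k$ in increasing order, require

$$
j_b=\lceil a_b\rceil,\qquad\boldsymbol\xi_b\in\Gamma(\mathbf u_b,2^{j_b}). \tag{10}
$$

We show by induction that (10) is well defined and that $\hat{\mathbf N}_b\succeq\mathbf N_b$. If $\hat{\mathbf N}_{b-1}\succeq\mathbf N_{b-1}$, then

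$$
1+\|\mathbf u_b\|^2=1+\mathbf x_b^H\hat{\mathbf N}_{b-1}^{-1}\mathbf x_b\le2^{a_b}.
$$

For $b\notin\mathcal B_k$, the order is preserved and $\log\det\hat{\mathbf N}$ increases by at most $a_b$. For $b\in\mathcal B_k$, Lemma 2 applies and gives

$$
\hat{\mathbf N}_b\succeq\mathbf L_b(\mathbf I+\mathbf u_b\mathbf u_b^H)\mathbf L_b^H=\hat{\mathbf N}_{b-1}+\mathbf x_b\mathbf x_b^H\succeq\mathbf N_b.
$$

In this case $\log\det\hat{\mathbf N}$ increases by at most $a_b+1+(\ell_b+1)\log3$. Thus (10) implies $\theta\in\Theta(w,y)$ for a deterministic $\Delta=O(n)$.

*Their probability.* The vector $\mathbf u_b$ depends on $\theta$ only through earlier draws. Given good earlier draws, Lemma 2 shows that (10) has probability

$$
\nu_0(\lceil a_b\rceil)\,\ell_b\,3^{-\ell_b}\,2^{-(\ell_b-1)\lceil a_b\rceil}.
$$

Multiplying these probabilities and applying Lemma 1, with $\ell_b\le T_k$, gives

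$$
I_k\le(T_k-1)\sum_{b\in\mathcal B_k}\mathbb Ea_b+2\sum_{b\in\mathcal B_k}\mathbb E\log(a_b+3)+O(n). \tag{11}
$$

### C. Combining the Bounds

Since $B=\Theta(n)$, Jensen's inequality gives

$$
\sum_b\mathbb E\log(a_b+3)\le B\log(3+V/B)=O(n\log\log\rho).
$$

Divide (11) by $T_k-1$, sum over the dynamic devices, and add (9). The term $V$ cancels:

$$
I_1+\sum_{k\in\mathcal K_D}\frac{I_k}{T_k-1}\le n\log\rho+O(n\log\log\rho).
$$

By (6), $(1+\Lambda)C(\rho)\le\log\rho+O(\log\log\rho)$. Hence $\kappa\ge1+\Lambda$. ∎

## Appendix D: Proof of Theorem 2

It remains to prove the lower bound. Pad the code with silent slots so that it consists of complete blocks. Then $\mathbf N$ is block diagonal. Within one length-$T$ interval, let $\mathbf x_k\in\mathbb C^T$ be the input of dynamic device $k$, and put

$$
\mathbf G=\sum_{k\in\mathcal K_D}\mathbf x_k\mathbf x_k^H,\qquad\mathbf G_k=\mathbf G-\mathbf x_k\mathbf x_k^H.
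$$

Let $\mu_1\ge\dots\ge\mu_T\ge1$ be the eigenvalues of $\mathbf I+\mathbf G$. For integers $j\ge0$, define

$$
r_j=|\{i:\mu_i>2^j\}|,\qquad\sigma_j=4T\,2^j.
$$

Note that $r_j\le\min\{K_D,T\}$, and that $r_j=0$ for $j\ge\lceil\log\mu_1\rceil$.

### A. Counting the Exposed Devices

Call device $k$ *exposed at level $j$* if

$$
\mathbf x_k^H(\mathbf G_k+\sigma_j\mathbf I)^{-1}\mathbf x_k>2K.
$$

We claim that at most $r_j$ devices are exposed at level $j$. By the Sherman–Morrison formula, an exposed device has ridge leverage score [20]

$$
\mathbf x_k^H(\mathbf G+\sigma_j\mathbf I)^{-1}\mathbf x_k>1-\frac1{2K+1}.
$$

The scores of all dynamic devices sum to

$$
\operatorname{tr}\mathbf G(\mathbf G+\sigma_j\mathbf I)^{-1}\le r_j+\frac{T2^j}{\sigma_j}=r_j+\frac14.
$$

The number of exposed devices is therefore at most $r_j+\frac14+\frac K{2K+1}<r_j+1$, which proves the claim.

Let $j_k$ be the first level at which device $k$ is not exposed. Then

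$$
|\{k:j_k>j\}|\le r_j,\qquad j_k\le\lceil\log\mu_1\rceil. \tag{12}
$$

### B. The Reference Law

Fix $k$. Let $\mathbf L$ and $\mathbf F_j$ be the Cholesky factors of $\mathbf I+\mathbf G_k$ and $\sigma_j\mathbf I+\mathbf G_k$. Independently for each interval, draw $j$ from $\nu_0$, and draw $\boldsymbol\zeta$ uniformly from the ball of radius $3\sqrt{2K}$ in $\mathbb C^T$. Let $\hat{\mathbf N}_\theta$ be block diagonal with blocks

$$
3(\mathbf I+\mathbf G_k)+2\,\mathbf F_j\boldsymbol\zeta\boldsymbol\zeta^H\mathbf F_j^H. \tag{13}
$$

This matrix does not use the inputs of device $k$. It is causal because $\mathbf F_j$ is the lower triangular factor of a causal matrix.

Put $\mathbf u=\mathbf L^{-1}\mathbf x_k$ and

$$
s=1+\|\mathbf u\|^2=\frac{\det(\mathbf I+\mathbf G)}{\det(\mathbf I+\mathbf G_k)}.
$$

Call the draw *good* if $j=j_k$ and $\boldsymbol\zeta\in\mathbf F_{j_k}^{-1}\mathbf L\,\Gamma(\mathbf u,s)$. For a good draw, (13) equals $\mathbf L(3\mathbf I+2\boldsymbol\xi\boldsymbol\xi^H)\mathbf L^H$ with $\boldsymbol\xi\in\Gamma(\mathbf u,s)$. By Lemma 2, it dominates $\mathbf I+\mathbf G$, and its determinant is at most $3^{T+1}\det(\mathbf I+\mathbf G)$. Good draws in all intervals therefore give $\theta\in\Theta$ with $\Delta=O(n)$.

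We check that the good set lies inside the ball. We have $\|\mathbf F_{j_k}^{-1}\mathbf L\|\le1$ because $\sigma_{j_k}\ge1$. We also have $\|\mathbf F_{j_k}^{-1}\mathbf L\mathbf u\|\le\sqrt{2K}$ because device $k$ is not exposed at level $j_k$. For $\boldsymbol\xi=\alpha\mathbf u_0+\mathbf d\in\Gamma(\mathbf u,s)$, the coefficient satisfies $|\alpha|\le2\max\{1,\|\mathbf u\|\}$. Using the second bound when $\|\mathbf u\|\ge1$ and the first otherwise,

$$
\|\mathbf F_{j_k}^{-1}\mathbf L\boldsymbol\xi\|\le2\sqrt{2K}+1\le3\sqrt{2K}.
$$

Comparing volumes, a draw is good with probability

$$
P_k=\nu_0(j_k)\,\frac{T}{(18K)^T}\,\frac{\det(\mathbf I+\mathbf G)}{\det(\sigma_{j_k}\mathbf I+\mathbf G_k)}.
$$

### C. Summing over Devices

Since $\mathbf G_k\preceq\mathbf G$,

$$
\log\frac{\det(\sigma_{j_k}\mathbf I+\mathbf G_k)}{\det(\mathbf I+\mathbf G)}
\le\sum_{i=1}^T(j_k-\log\mu_i)^++O(1)
\le\sum_{0\le j<j_k}(T-r_j)+O(1).
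$$

By (12),

$$
\sum_{k\in\mathcal K_D}\ \sum_{0\le j<j_k}(T-r_j)\le\sum_{j\ge0}r_j(T-r_j)\le g(T-g)\lceil\log\mu_1\rceil,
$$

because $g$ maximizes $r(T-r)$ over the integers $0\le r\le\min\{K_D,T\}$. Consequently, in each interval,

$$
\sum_{k\in\mathcal K_D}\log\frac1{P_k}\le g(T-g)\log\mu_1+2K\log(3+\log\mu_1)+O(1).
$$

The power constraint bounds the average of $\mathbb E\mu_1$ over the intervals by $1+KT\rho$. Lemma 1 and Jensen's inequality now give

$$
\sum_{k\in\mathcal K_D}I_k\le\frac nT\,g(T-g)\log\rho+O(n\log\log\rho).
$$

By (6), $K_DC(\rho)\le\frac{g(T-g)}T\log\rho+O(\log\log\rho)$. This matches (4). ∎
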